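\documentclass[twocolumn,secnumarabic,amssymb,nobibnotes,aps,prx]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}

\title{Rapid sampling under pinning implies quasi-polynomial neural \\ representations of gapped transverse-field ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational Monte Carlo needs an ansatz that can express the ground state and a Markov chain that can sample it. These requirements are usually studied separately. We prove that a version of the second implies the first for gapped spin systems with a uniform transverse field and arbitrary bounded, finite-range classical interactions, in every dimension. Our assumption is that the single-flip Metropolis sampler for the exact ground state relaxes in polynomial time when certain regions are pinned to typical values. The sampler's rates are not assumed to be local. First, we show that amplitude ratios depend on distant spins only through a stretched-exponential tail, in mean square. Second, we deduce an area law for cubes, up to logarithms, and a neural network of quasi-polynomial size that approximates the whole wavefunction. Finally, under the stronger assumption that the susceptibility is bounded under every pinning, we show that a real restricted Boltzmann machine of quasi-polynomial size suffices. We verify all the assumptions for frustrated Ising models whose coupling matrix has spectral width below the transverse field. The proofs rest on a conservation law that comes from the zero-variance principle.
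\end{abstract}

\maketitle

\section{Introduction}

Variational Monte Carlo (VMC) approximates a many-body ground state by minimizing a sampled energy over a family of trial wavefunctions. Since the work of Carleo and Troyer \cite{carleo}, the family is often a neural network such as a restricted Boltzmann machine (RBM).

Webber and Lindsey \cite{webber} identified two conditions on which the method depends. Their Rayleigh-Gauss-Newton (RGN) optimizer converges superlinearly when the ansatz contains the ground state, and quickly when it nearly does. Their estimators are accurate when the Markov chain mixes well, and they traced spikes in the estimated energy to poor mixing. They proved neither condition for general parameters.

The first condition is the less understood. Deep Boltzmann machines express a wide range of ground states \cite{gao,king}, but their amplitudes need not be tractable. Hastings \cite{hastings} showed that nonnegative wavefunctions with zero correlation length have an approximately local Gibbs form in one dimension, and he conjectured the same in higher dimensions. Yang \emph{et al.} \cite{yang} obtained quasi-polynomial networks and an area law by \emph{assuming} that conditional correlations decay. Aizenman and Warzel \cite{aizenman} used a related assumption and verified it for the paramagnetic phase of the Ising ferromagnet. Recent preprints \cite{openai} derive an area law and tensor-network approximations from a gap alone, but only in two dimensions. For frustrated models in higher dimensions, we know of no general mechanism that forces conditional correlations to decay.

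Here we show that good sampling supplies such a mechanism. We consider a gapped Hamiltonian on $n$ spins, with a transverse field and any bounded, finite-range classical interaction. We assume that single-flip Metropolis sampling of the ground state relaxes in polynomial time when the spins in a cube, outside a cube, or in a cubical shell are pinned to typical values. We then prove that the amplitude ratios are approximately local (Theorem \ref{thm:local}). Consequently, cubes obey an area law up to logarithms, and a network of size $\exp(\mathrm{polylog}(n/\epsilon))$ approximates the wavefunction to error $\epsilon$ (Theorem \ref{thm:network}). If the susceptibility is bounded under all pinnings, the network can be taken to be an RBM. For translation-invariant models it has exactly the form used in \cite{webber} (Theorem \ref{thm:rbm}).

Fast relaxation is known to imply spatial decay for classical Gibbs measures \cite{stroock,dyer} and for dissipative quantum systems \cite{kastoryano,brandao}. Those arguments begin with local dynamics and use its finite speed of propagation. They do not apply here, because the Metropolis rates involve $\psi(\sigma')/\psi(\sigma)$, which may depend on every spin. The locality of these rates is what has to be proved.

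Our approach starts from the zero-variance principle, which says that the local energy of the ground state is constant. It follows that the local energy of a region fluctuates only through a current across its boundary. We show that the dependence of an amplitude ratio on distant spins equals a correlation with this current. We also show that this correlation is \emph{quadratic} in the dependence on spins near the boundary. Relaxation of the sampler then closes a recursion.

The sampling assumptions are sufficient conditions. We do not show that they follow from the gap, and we do not analyze the cost of training the networks.

Section \ref{sec:overview} describes the models and assumptions, Section \ref{sec:local} proves locality, and Section \ref{sec:ansatz} constructs the wavefunctions. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} discusses what remains open.

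We write $\langle\cdot,\cdot\rangle$ and $\lVert\cdot\rVert$ for the inner product and norm of wavefunctions, and also use $\lVert\cdot\rVert$ for operator norms. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the fixed parameters of Section \ref{sec:overview}, and never on $n$.

\section{Overview of the setting}\label{sec:overview}

\subsection{Hamiltonians}

Let $\Lambda$ be a box of $n\geq 2$ sites in $\mathbb{Z}^d$, with free or periodic boundary conditions. Distances are measured in the maximum norm, and $B(j,r)$ is the cube of sites within distance $r$ of $j$. For $\sigma\in\{\pm1\}^\Lambda$, let $\sigma_A$ be the restriction to $A$ and let $\sigma^k$ be $\sigma$ with spin $k$ flipped. We set
\begin{equation}
X_kf(\sigma)=f(\sigma^k),\qquad \nabla_kf=X_kf-f.
\end{equation}
In units of the transverse field, the Hamiltonian is
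\begin{equation}\label{eq:model}
\Ham=\sum_{k\in\Lambda}h_k,\qquad h_k=V_k(\sigma)-X_k.
\end{equation}
Here $V_k$ is any real function of the spins in $B(k,r_0)$, with $r_0\geq1$ and $|V_k|\leq v_0$. Frustration, disorder, and multi-spin couplings are allowed.

By the Perron-Frobenius theorem, the normalized ground state $\psi$ is unique and positive. Its energy is $\lambda_0$. Expectations refer to the density $\rho=\psi^2$ unless stated otherwise. The amplitude ratios are
\begin{equation}
r_k(\sigma)=\psi(\sigma^k)/\psi(\sigma).
\end{equation}

\begin{proposition}\label{prop:ratio}
There is a constant $K=K(d,r_0,v_0)$ such that $K^{-1}\leq r_k\leq K$.
\end{proposition}
\begin{proof}
Delete from $\Ham$ the terms $V_l$ with $l\in B(k,r_0)$, and call the result $\Ham'$. By the Trotter formula, the entries of $e^{-\Ham}$ and $e^{-\Ham'}$ agree up to a factor $C$. The matrix $e^{-\Ham'}$ is the tensor product of $e^{X_k}$ with a nonnegative matrix, so its rows $\sigma$ and $\sigma^k$ agree up to a factor $\coth 1$. Now use $\psi=e^{\lambda_0}e^{-\Ham}\psi$.
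\end{proof}

In particular, the conditional probability of either value of a spin, given any set of other spins, is at least $c$.

The operator $L=\sum_kr_k\nabla_k$ generates a Markov semigroup $P_t$ that is reversible with respect to $\rho$. It satisfies
\begin{equation}\label{eq:doob}
(\Ham-\lambda_0)(f\psi)=-(Lf)\psi.
\end{equation}
Its Dirichlet form is $\sum_kD_k(f)$, where
\begin{equation}\label{eq:dirichlet}
D_k(f)=\tfrac12\E[r_k(\nabla_kf)^2]=\E[r_kf^2]-\langle f\psi,X_k(f\psi)\rangle.
\end{equation}

\subsection{Sampling assumptions}

Pin the spins outside a set $A$ to values $y$, and run the Metropolis sampler on the spins in $A$. Its relaxation time $\tau(A,y)$, measured in sweeps, is the best constant in
\begin{equation}\label{eq:tau}
\Var[f\mid y]\leq\frac{\tau(A,y)}{2}\sum_{k\in A}\E\big[\min(1,r_k^2)(\nabla_kf)^2\mid y\big].
\end{equation}
Since $\min(1,r_k^2)\leq r_k$, we can always pass from \eqref{eq:tau} to the forms $D_k$. We use three conditions, with constants independent of $n$.

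\begin{enumerate}[itemsep=2pt,parsep=2pt]
\item[(G)] \emph{Gap.} The spectral gap of $\Ham$ is at least $\gamma>0$.
\item[(P)] \emph{Polynomial relaxation.} There are $C_0$, $\kappa\geq0$, and $\beta\in(0,1]$ such that
\begin{equation}\label{eq:P}
\mathbb{P}\big[\tau(A,\sigma_{A^c})>C_0|A|^\kappa\big]\leq C_0e^{-\ell^\beta}
\end{equation}
whenever $A$ is a cube $B(j,\ell)$, the complement of such a cube, or the complement of a shell $B(j,s+\ell)\setminus B(j,s)$.
\item[(S)] \emph{Bounded susceptibility.} For every pinning $y$ of every set of spins, and all real $a_k$,
\begin{equation}
\Var\Big[\sum\nolimits_ka_k\sigma_k\Bigm|y\Big]\leq\chi\sum\nolimits_ka_k^2.
\end{equation}
\end{enumerate}

Condition (S) is known as spectral independence in the sampling literature \cite{anari}. Neither (P) nor (S) asserts any decay with distance. For instance, both hold for weakly coupled Gibbs measures with long-range interactions.

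\begin{proposition}\label{prop:conditions}
If $\tau(A,y)\leq\tau_0$ for all $A$ and $y$, then (G) and (S) hold with $\gamma=1/\tau_0$ and $\chi=2\tau_0$. If (S) holds, then $\tau(A,y)\leq C|A|^\kappa$ for all $A$ and $y$ and some constant $\kappa$, so (P) holds.
\end{proposition}
\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

\section{Locality analysis}\label{sec:local}

In this section, we fix a site $i$ and study how $g=r_i$ depends on distant spins. The useful feature of $g$ is that $g\psi=X_i\psi$. Thus $g$ may be a nonlocal function, but it acts on the ground state as a one-site unitary.

\subsection{A conservation law}

Given weights $w_k\in[0,1]$, define the weighted Hamiltonian and its local energy by
\begin{equation}
\Ham_w=\sum_kw_kh_k,\qquad\Phi_w=\frac{\Ham_w\psi}{\psi}=\sum_kw_k(V_k-r_k).
\end{equation}
The commutator $b_{kl}=[h_k,h_l]$ is the energy current between $k$ and $l$. It is real and antisymmetric, and it vanishes unless $\dist(k,l)\leq r_0$. By Proposition \ref{prop:ratio}, the function $\varphi_{kl}=b_{kl}\psi/\psi$ is bounded by $C$. By antisymmetry, it has mean zero. We set
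\begin{equation}
u_{kl}=(-L)^{-1}\varphi_{kl}=\int_0^\infty P_t\varphi_{kl}\,dt.
\end{equation}

\begin{proposition}\label{prop:law}
If $w$ vanishes on $B(i,r_0)$, then
\begin{equation}\label{eq:law}
\sum_kw_kD_k(g)=\sum_{k<l}(w_k-w_l)\E[g^2u_{kl}],
\end{equation}
where the sites are listed in any order.
\end{proposition}
\begin{proof}
By \eqref{eq:dirichlet}, the left side equals
\[
\langle g\psi,\Ham_w(g\psi)\rangle-\E[g^2\Phi_w].
\]
The operator $\Ham_w$ commutes with $X_i$, so the first term is $\E\Phi_w$. Since $\E g^2=1$, the difference is $-\E[g^2(\Phi_w-\E\Phi_w)]$. Moreover,
\[
(\Ham-\lambda_0)\Ham_w\psi=[\Ham,\Ham_w]\psi=\sum_{k<l}(w_l-w_k)b_{kl}\psi.
\]
By \eqref{eq:doob}, this gives $\Phi_w-\E\Phi_w=\sum_{k<l}(w_l-w_k)u_{kl}$.
\end{proof}

For constant weights, the last formula of the proof is the zero-variance principle. In \eqref{eq:law}, the left side adds nonnegative terms over the whole support of $w$. The right side involves only the region where $w$ changes.

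\subsection{The current is a second-order quantity}

A direct Cauchy-Schwarz bound on the right side of \eqref{eq:law} loses a square root and is too weak to iterate. The next estimate avoids this loss.

\begin{proposition}\label{prop:current}
Assume (G). Let $Q=B(k,\ell)$ with $\ell\geq2r_0$ and $i\notin Q$. Then
\begin{equation}\label{eq:current}
\big|\E[g^2u_{kl}]\big|\leq C\ell\,\E\Var[g\mid\sigma_{Q^c}]+Ce^{-c\ell}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

The proof uses two approximations of $u_{kl}$. Real-time evolution shows that $u_{kl}\psi$ is nearly produced by a symmetric operator on $Q$, and the symmetry cancels the first-order term. Imaginary-time evolution is a Markov process, so it shows that $u_{kl}$ is nearly a bounded function. This controls the second-order term.

\subsection{Decay of influences}

\begin{theorem}\label{thm:local}
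Assume (G) and (P), and set $a=\beta/(2+d+d\kappa)$. For every site $i$ and integer $R\geq1$,
\begin{align}
\sum_{k\notin B(i,R)}\E\big[(\nabla_kr_i)^2\big]&\leq Ce^{-cR^a},\label{eq:pair}\\
\E\Var[r_i\mid\sigma_{B(i,R)}]&\leq Cn^\kappa e^{-cR^a}.\label{eq:meas}
\end{align}
The bound \eqref{eq:pair} uses (P) only for cubes.
\end{theorem}
\begin{proof}
Let $\Theta(R)=\sum_{k\notin B(i,R)}D_k(g)$. Then
\[
\Theta(0)\leq\langle\psi,(X_i\Ham X_i-\Ham)\psi\rangle\leq C.
\]
We use a hole-filling iteration, as in elliptic regularity theory \cite{widman}. Fix integers $\ell\geq2r_0$, $W\geq1$, and $R\geq0$. Put $W'=W+\ell+r_0$ and
\[
w_k=\min\Big\{1,\frac{(\dist(k,i)-R-\ell-r_0)_+}{W}\Big\}.
\]
Each nonzero term on the right of \eqref{eq:law} has $|w_k-w_l|\leq r_0/W$, and its cube $Q=B(k,\ell)$ is disjoint from $B(i,R)$. There are at most $C(R+W')^d$ such terms. Since $g$ is bounded, (P) gives
\[
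\E\Var[g\mid\sigma_{Q^c}]\leq C\ell^{d\kappa}\sum_{j\in Q}D_j(g)+Ce^{-\ell^\beta}.
\]
Each site lies in the cubes of at most $C\ell^d$ terms. With $p=1+d+d\kappa$, Propositions \ref{prop:law} and \ref{prop:current} yield
\[
\Theta(R+W')\leq\frac{C_1\ell^p}{W}\,\Theta(R)+C(R+W')^de^{-c\ell^\beta}.
\]
Choose $W=\lceil2C_1\ell^p\rceil$ and iterate $\ell$ times from $R=0$. We obtain $\Theta(\ell W')\leq Ce^{-c\ell^\beta}$, where $\ell W'\leq C\ell^{p+1}$. Since $\Theta$ is nonincreasing and $r_k\geq K^{-1}$, this proves \eqref{eq:pair}. Applying (P) to $g$ with $A=B(i,R)^c$ then proves \eqref{eq:meas}.
\end{proof}

\section{Ansatz analysis}\label{sec:ansatz}

In this section, we turn local amplitude ratios into global wavefunctions. A \emph{Jastrow factor} of range $R$ is a function $\exp(\sum_kU_k)$ in which $U_k$ is real and depends only on the spins in $B(k,R)$.

\subsection{Filtered Jastrow wavefunctions}

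Theorem \ref{thm:local} controls configurations that are typical under $\rho$. A Jastrow factor can be accurate on these and still place most of its weight elsewhere. This kind of generalization error also causes the energy spikes in \cite{webber}. We remove it with a filter, which accepts a configuration if a sampler started there keeps seeing the correct local energy.

\begin{theorem}\label{thm:network}
Assume (G) and (P).
\begin{enumerate}[label=(\alph*),itemsep=2pt,parsep=2pt]
\item The entanglement entropy of $\psi$ in any cube $B(j,s)$ is at most $C(s+1)^{d-1}\log^Cn$.
\item For each $\epsilon\in(0,\frac12)$, there are a Jastrow factor $\phi$ of range $C\log^C(n/\epsilon)$ and a set $\mathcal{S}$ of configurations such that
\begin{equation}
\lVert\phi1_{\mathcal{S}}-\psi\rVert\leq\epsilon.
\end{equation}
The indicator $1_{\mathcal{S}}$ is computed by a Boolean circuit of size $\exp(C\log^C(n/\epsilon))$.
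\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

Boolean gates and the tables $U_k$ can be implemented by threshold or rectified linear units. Thus $\log\phi$ and $1_{\mathcal{S}}$ are the outputs of a feedforward network of quasi-polynomial size.

\subsection{Restricted Boltzmann machines}

Under (S), no filter is needed and one hidden layer is enough.

\begin{theorem}\label{thm:rbm}
Assume (G) and (S), and let $\epsilon\in(0,\frac12)$. There is an RBM with real parameters,
\begin{equation}\label{eq:rbm}
\phi(\sigma)=\prod_{m=1}^{\alpha n}\cosh\Big(\sum\nolimits_jw_{mj}\sigma_j+b_m\Big),
\end{equation}
with $\alpha\leq\exp(C\log^C(n/\epsilon))$, such that
\begin{equation}
\big\lVert\phi/\lVert\phi\rVert-\psi\big\rVert\leq\epsilon.
\end{equation}
Each hidden unit is connected to one cube of radius $C\log^C(n/\epsilon)$. If the lattice is periodic and $\Ham$ is translation invariant, the hidden units can be chosen as all translates of $\alpha$ units.
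\end{theorem}
\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

By Proposition \ref{prop:conditions}, all three theorems follow from one statement about the sampler: it relaxes in a bounded number of sweeps under every pinning.

Theorem \ref{thm:rbm} also bears on optimization. Since $\lVert\Ham-\lambda_0\rVert\leq Cn$, the RBM has energy at most $\lambda_0+Cn\epsilon^2$. Any normalized state $\phi'$ with energy this low satisfies $\lVert(\Ham-\lambda_0)\phi'\rVert\leq Cn\epsilon$. Up to norms of parameter derivatives, this residual bounds the part of the Hessian that RGN discards \cite[Proposition 1]{webber}. Under (G) and (S), a quasi-polynomial hidden-unit density therefore makes the residual at a global minimizer smaller than any fixed power of $1/n$.

\section{Examples}\label{sec:examples}

The assumptions can be checked by methods that ignore the geometry of the lattice. As an illustration, we adapt the Gaussian decomposition of Bauerschmidt and Bodineau \cite{bauerschmidt}. See \cite{eldan} for the corresponding classical sampling result and \cite{vuong} for recent algorithmic work on the quantum model.

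\begin{proposition}\label{prop:example}
Let
\begin{equation}
\Ham=-\sum_{k<l}J_{kl}\sigma_k\sigma_l-\sum_k\mu_k\sigma_k-\sum_kX_k,
\end{equation}
where $J$ is real and symmetric with zero diagonal. If
\[
\lambda_{\max}(J)-\lambda_{\min}(J)\leq\theta<1,
\]
then $\tau(A,y)\leq(1-\theta)^{-1}$ for all $A$ and $y$.
\end{proposition}
\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

When $J$ has finite range and the fields $\mu_k$ are bounded, Theorems \ref{thm:local}--\ref{thm:rbm} thus apply with no further assumption.

For example, take the fully frustrated hypercubic model with free boundaries and transverse field $h$. In our units, its couplings are
\[
J_{k,k+e_\nu}=(-1)^{k_1+\dots+k_{\nu-1}}/h.
\]
The parts of $J$ in different directions anticommute, so $\lVert J\rVert\leq2\sqrt d/h$. The theorems therefore hold for $h>4\sqrt d$. In high dimensions, this is far below the total coupling $2d$ felt by each spin.

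\section{Conclusion}\label{sec:conclusion}

We have connected the sampling problem of VMC to its representation problem. For gapped transverse-field models in any dimension, polynomial relaxation under the pinnings in (P) forces the amplitude ratios to be approximately local. It then yields a quasi-polynomial neural wavefunction, which can be an RBM when (S) holds. Conversely, if a gapped family of these models has no quasi-polynomial network, its pinned Metropolis samplers must violate (P), even when they use the exact amplitudes.

Three questions remain. The first is whether the gap alone is enough in every dimension. Our proof uses (P) to compare block resampling with single flips, and Proposition \ref{prop:ratio} by itself gives only a constant exponential in the volume of the block. The second is whether the networks can have polynomial size. The third is whether the results extend to models with a conserved magnetization, such as the XXZ model, which our assumption of a transverse field excludes.

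\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:conditions}]
For the first claim, apply \eqref{eq:tau} with $A=\Lambda$ and use \eqref{eq:doob} to get (G). Apply \eqref{eq:tau} to linear functions to get (S).

The second claim follows the local-to-global argument of \cite{anari,cheneldan}. Under any pinning, (S) and the Cauchy-Schwarz inequality give $\sum_k\Cov[f,\sigma_k]^2\leq\chi\Var f$. Each free spin has variance at least $c$. Summing over the free spins, we get
\[
\sum_k\Var\big[\E[f\mid\sigma_k]\big]\leq\frac\kappa2\Var f
\]
for a constant $\kappa\geq1$.

Fix $A$ and $y$. Let $v_m$ be the mean of $\Var[f\mid\sigma_{\Lambda\setminus A'}]$ given $y$, where $A'$ is a uniformly random subset of $A$ with $m$ sites. Revealing one more random spin shows that $v_{m-1}\geq(1-\kappa/(2m))v_m$. Hence, with $m_0=\lceil\kappa\rceil$,
\begin{equation}\label{eq:subset}
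\Var[f\mid y]\leq(|A|/m)^\kappa v_m,\qquad m_0\leq m\leq|A|.
\end{equation}
By Proposition \ref{prop:ratio}, the relaxation time is at most $C$ when there are at most $m_0$ free spins. This covers $|A|\leq m_0$, and \eqref{eq:subset} with $m=m_0$ covers the other cases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:current}]
Write $b$, $\varphi$, and $u$ without subscripts. We first construct a real symmetric operator $O$, acting only on $Q$, such that
\begin{equation}\label{eq:O}
\lVert O\rVert\leq C\ell,\qquad\lVert O\psi-u\psi\rVert\leq Ce^{-c\ell}.
\end{equation}
We use a Gaussian filter, as in \cite{hastingsfilter}. Let $\Ham_Q$ be the sum of the terms $h_j$ supported in $Q$. Set
\[
b(t)=e^{\mathrm{i}t\Ham}be^{-\mathrm{i}t\Ham},\qquad b_Q(t)=e^{\mathrm{i}t\Ham_Q}be^{-\mathrm{i}t\Ham_Q}.
\]
The Lieb-Robinson bound \cite{lieb,nachtergaele} gives
\begin{equation}\label{eq:LR}
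\lVert b(t)-b_Q(t)\rVert\leq Ce^{v|t|-c_1\ell},
\end{equation}
for constants $v,c_1>0$ that depend only on $d$, $r_0$, and $v_0$.

Let $Z$ be a centered Gaussian with variance $2\ell$, and define
\[
O=\int_0^\infty\mathbb{P}[|Z|>t]\,\frac{b_Q(t)-b_Q(-t)}{2\mathrm{i}}\,dt.
\]
The fraction is the entrywise imaginary part of the anti-Hermitian matrix $b_Q(t)$, so it is real and symmetric. Also, $\lVert O\rVert\leq\lVert b\rVert\E|Z|\leq C\ell$.

Replacing $b_Q$ by $b$ changes $O$ by at most $Ce^{-c\ell}$. To see this, use \eqref{eq:LR} for $t\leq c_1\ell/(2v)$ and the Gaussian tail for larger $t$. Next,
\[
\int_0^\infty\mathbb{P}[|Z|>t]\sin(\lambda t)\,dt=\frac{1-e^{-\ell\lambda^2}}{\lambda},
\]
and $b\psi=(\Ham-\lambda_0)(u\psi)$. The modified operator therefore maps $\psi$ to $(1-e^{-\ell(\Ham-\lambda_0)^2})(u\psi)$. The vector $u\psi$ is orthogonal to $\psi$ and has norm at most $C/\gamma$, so (G) gives \eqref{eq:O}.

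Now let $\bar g=\E[g\mid\sigma_{Q^c}]$ and $\tilde g=g-\bar g$. Both are bounded by $K$, and $g^2=\tilde g^2+(2g\bar g-\bar g^2)$. By \eqref{eq:O},
\[
\E[g^2u]=\E[\tilde g^2u]+\langle(2g\bar g-\bar g^2)\psi,O\psi\rangle+\mathcal{O}(e^{-c\ell}).
\]
The operator $O$ is symmetric and commutes with multiplication by $\bar g$. Hence the inner product equals
\begin{multline*}
2\langle g\psi,O(\bar g\psi)\rangle-\langle\bar g\psi,O(\bar g\psi)\rangle\\
=\langle g\psi,O(g\psi)\rangle-\langle\tilde g\psi,O(\tilde g\psi)\rangle.
\end{multline*}
Since $i\notin Q$, the operator $O$ also commutes with $X_i$. Therefore
\[
\langle g\psi,O(g\psi)\rangle=\langle\psi,O\psi\rangle=\mathcal{O}(e^{-c\ell}),
\]
where we used \eqref{eq:O} and $\E u=0$. The remaining inner product has absolute value at most $C\ell\E\tilde g^2$.

Lastly, write $u=\int_0^\ell P_t\varphi\,dt+P_\ell u$. The integral is bounded pointwise by $C\ell$. By (G), the second term has $L^2(\rho)$ norm at most $Ce^{-\gamma\ell}$. Thus
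\[
|\E[\tilde g^2u]|\leq C\ell\E\tilde g^2+Ce^{-\gamma\ell}.
\]
Since $\E\tilde g^2=\E\Var[g\mid\sigma_{Q^c}]$, this proves \eqref{eq:current}.
\end{proof}

The proofs of Theorems \ref{thm:network} and \ref{thm:rbm} use three lemmas. In all of them, (G) and (P) are in force and $R\geq1$ is an integer. We write $\negl$ for a quantity bounded by $Cn^Ce^{-cR^a}$. Such a bound survives square roots and multiplication by powers of $n$ and $R$. It falls below $\epsilon/n$ for some $R\leq C\log^{1/a}(n/\epsilon)$. By Theorem \ref{thm:local}, the local ratios $\tilde r_k=\E[r_k\mid\sigma_{B(k,R)}]$ satisfy
\begin{equation}\label{eq:tilde}
\E(r_k-\tilde r_k)^2=\negl.
\end{equation}

\begin{lemma}\label{lem:decouple}
Let $A=A_1\cup A_2$ with $\dist(A_1,A_2)>R$, and suppose that \eqref{eq:P} holds for $A$ with $\ell=R$. Put $y=\sigma_{A^c}$.
\begin{enumerate}[label=(\alph*),itemsep=2pt,parsep=2pt]
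\item The state $\psi$ is within $\negl$ of a vector whose Schmidt rank between $A_1$ and its complement is at most $2^{|A^c|}$.
\item On average over $y$, the conditional law of $(\sigma_{A_1},\sigma_{A_2})$ is within total variation distance $\negl$ of the product of its marginals.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega(\sigma)$ be the unit vector with entries
\[
\omega_z(\sigma)=\mathbb{P}[\sigma_{A_2}=z\mid\sigma_{A_2^c}]^{1/2}.
\]
It does not depend on the spins in $A_2$. Flipping $k\in A_1$ multiplies entry $z$ by $r_k(\sigma_{A_2^c},z)$ and renormalizes. Therefore
\[
|\nabla_k\omega|^2=2-\frac{2\E[r_k\mid\sigma_{A_2^c}]}{\E[r_k^2\mid\sigma_{A_2^c}]^{1/2}}\leq2K^2\Var[r_k\mid\sigma_{A_2^c}].
\]
Because $B(k,R)\subset A_2^c$, the mean of this quantity is $\negl$ by \eqref{eq:tilde}. Apply \eqref{eq:tau} to each entry of $\omega$, and use $|\omega|=1$ on the exceptional event in \eqref{eq:P}. With $\bar\omega=\E[\omega\mid y]$, we find $\E|\omega-\bar\omega|^2=\negl$.

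We can write $\psi(\sigma)=\rho(\sigma_{A_2^c})^{1/2}\,\omega_{\sigma_{A_2}}(\sigma)$, where $\rho(\sigma_{A_2^c})$ is the marginal. Replacing $\omega$ by $\bar\omega$ costs $\negl$ in norm and leaves one product vector for each $y$. This proves (a).

For (b), let $\omega'$ be a conditionally independent copy of $\omega$ given $y$. By convexity, the mean total variation distance is at most
\[
\tfrac12\E\sum_z|\omega_z^2-\omega_z'^2|\leq\E|\omega-\omega'|=\negl.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:speed}
For $A\subset\Lambda$, let $P_t^A$ be the semigroup generated by $\sum_{k\in A}r_k\nabla_k$. Suppose that $|f|\leq1$, that $f$ depends only on $B(j,R)$, and that $R\leq T\leq CR^C$. For $t\leq T$, there are functions $F_t$, continuous in $t$ and depending only on $B(j,CR^{d+1}T)$, such that $|F_t|\leq1$ and
\[
\E|P_t^Af-F_t|=\negl.
\]
\end{lemma}
\begin{proof}
Give each site of $A$ a Poisson clock of rate $K$, with independent uniform marks in $[0,K]$. When the clock at $k$ rings, the true chain flips spin $k$ if the mark is below $r_k$. A second chain uses the same clocks and marks, with $\tilde r_k$ in place of $r_k$. Start both from the same sample of $\rho$. The true chain is stationary, so the chains separate before time $T$ with probability at most
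\[
T\sum_k\E|r_k-\tilde r_k|=\negl.
\]

In the second chain, the initial spins outside $B(j,mR)$ can affect $f$ only through a time-ordered sequence of $m$ rings. Consecutive rings are within distance $R$, and the last lies in $B(j,R)$. With $N_R=(2R+1)^d$, such a sequence exists with probability at most $(N_RKT)^m/m!$. This is at most $e^{-m}$ for $m=\lceil e^2N_RKT\rceil$.

Define $F_t(\sigma)$ as the mean of $f$ at time $t$ in the second chain, started from $\sigma$ with all spins outside $B(j,mR)$ reset to $+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:network}]
For (a), we pass from conditional independence to entanglement, as in \cite{yang,aizenman}. Apply Lemma \ref{lem:decouple} with $A_1=B(j,s)$ and $A_2=B(j,s+R)^c$. The shell between them has $M\leq C(s+R)^{d-1}R$ sites. For a suitable $R\leq C\log^{1/a}n$, the squared Schmidt coefficients after the first $2^M$ sum to at most $1/n$. The entropy is then at most $(M+2)\log2$.

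We prove (b) in four steps, with $R$ a large multiple of $\log^{1/a}(n/\epsilon)$.

\emph{Step 1: the Jastrow factor.} Since $L\log\psi=\sum_kr_k\log r_k$, we have
\[
\log\psi=P_R\log\psi-\sum_k\int_0^RP_t(r_k\log r_k)\,dt.
\]
Proposition \ref{prop:ratio} gives $|\log\psi|\leq Cn$. By (G), the first term is within $\negl$ of the constant $\E\log\psi$ in $L^2(\rho)$, and we replace it by that constant. In each integral, replace $r_k$ by $\tilde r_k$, using that $P_t$ contracts $L^1(\rho)$. Then apply Lemma \ref{lem:speed} with $A=\Lambda$ and $T=R$. The result is a Jastrow factor $\phi$ of range $CR^{d+2}$ with
\[
\E|\log(\phi/\psi)|\leq\eta=\negl,\qquad|\log\phi|\leq CnR.
\]
Choose $T_1=CnR$ so large that $e^{-\gamma T_1}\lVert\phi\rVert\leq e^{-R}$.

\emph{Step 2: the filter.} Let $\mathcal{G}$ be the set of $\sigma$ such that $|\log(\phi/\psi)|\leq\sqrt\eta$ at $\sigma$ and at every $\sigma^k$. Markov's inequality and Proposition \ref{prop:ratio} give $\rho(\mathcal{G}^c)=\negl$.

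Let $r_k'=X_k\phi/\phi$ and $E_L=\Ham\phi/\phi$. On $\mathcal{G}$ we have $|r_k'-r_k|\leq C\sqrt\eta$. For our choice of $R$, it follows that $r_k'\leq2K$ and $|E_L-\lambda_0|\leq1/(2T_1)$ on $\mathcal{G}$. A finite-precision test therefore defines a set $\mathcal{A}$ with
\[
\mathcal{G}\subset\mathcal{A}\subset\big\{|E_L-\lambda_0|\leq1/T_1,\ \max\nolimits_kr_k'\leq3K\big\}.
\]
Let $\zeta(\sigma)$ be the probability that the chain with rates $r_k'$, started at $\sigma$, stays in $\mathcal{A}$ throughout $[0,T_1]$.

The stationary chain with rates $r_k$ visits $\mathcal{G}^c$ by time $T_1$ with probability at most $(1+KnT_1)\rho(\mathcal{G}^c)$. While it is in $\mathcal{G}$, the two chains can be coupled to separate at rate at most $Cn\sqrt\eta$. Hence $\E[1-\zeta]=\negl$. We take any set $\mathcal{S}$ with
\begin{equation}\label{eq:sandwich}
\{\zeta\geq3/4\}\subset\mathcal{S}\subset\{\zeta\geq1/4\}.
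\end{equation}
Then $\rho(\mathcal{S}^c)=\negl$, so $\lVert\phi1_{\mathcal{S}\cap\mathcal{G}}-\psi\rVert=\negl$.

\emph{Step 3: the weight outside $\mathcal{G}$.} Let $\Ham_{\mathcal{A}}$ be the principal submatrix of $\Ham$ on $\mathcal{A}$, and set
\[
\xi=e^{-T_1(\Ham_{\mathcal{A}}-\lambda_0)}(\phi1_{\mathcal{A}}).
\]
We extend vectors on $\mathcal{A}$ by zero. By the Feynman-Kac formula, $\xi/\phi$ is the mean of $\exp(-\int_0^{T_1}(E_L-\lambda_0)\,dt)$ for the chain with rates $r_k'$, restricted to paths that stay in $\mathcal{A}$. Thus
\begin{equation}\label{eq:FK}
e^{-1}\zeta\phi\leq\xi\leq e\phi.
\end{equation}
By eigenvalue interlacing, all eigenvalues of $\Ham_{\mathcal{A}}$ except the lowest are at least $\lambda_0+\gamma$. Hence $\xi$ is within $e^{-R}$ of a multiple $z\psi_{\mathcal{A}}$ of the normalized, nonnegative lowest eigenvector.

The trial vector $\psi1_{\mathcal{A}}$ has energy $\lambda_0+\negl$, because $\sum_kD_k(1_{\mathcal{A}})\leq Kn\rho(\mathcal{A}^c)$. The energy of $\psi_{\mathcal{A}}$ is no larger, so (G) gives $\lVert\psi_{\mathcal{A}}-\psi\rVert=\negl$.

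The upper bound in \eqref{eq:FK} gives $\lVert\xi1_{\mathcal{G}}\rVert\leq C$. Since $\lVert\psi_{\mathcal{A}}1_{\mathcal{G}}\rVert\geq1/2$, this forces $|z|\leq C$. Consequently, $\lVert\xi1_{\mathcal{G}^c}\rVert=\negl$. The lower bound in \eqref{eq:FK} gives $\phi\leq4e\xi$ on $\mathcal{S}$, so $\lVert\phi1_{\mathcal{S}\setminus\mathcal{G}}\rVert=\negl$. Together with Step 2, this proves the error bound.

\emph{Step 4: the circuit.} The rates $r_k'$ and membership in $\mathcal{A}$ are computed from tables of size $\exp(CR^C)$, using polynomially many bits of precision. Inside $\mathcal{A}$, the total jump rate is at most $3Kn$. We can therefore simulate the survival event with bias below $1/8$ using $CnT_1$ steps and finitely many random bits.

Take a majority vote over $Cn$ independent runs. By Hoeffding's inequality, the vote violates \eqref{eq:sandwich} at a given $\sigma$ with probability below $2^{-n}$. Some fixed choice of the random bits then works for all $\sigma$, as in Adleman's argument \cite{adleman}. This choice defines $\mathcal{S}$ and its circuit.
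\end{proof}

The last lemma adapts the shattering argument of Chen, Liu, and Vigoda \cite{chen} to a measure that is only approximately Markov.

\begin{lemma}\label{lem:poincare}
Assume also (S). For every $A\subset\Lambda$ and every $f$ with $|f|\leq1$,
\[
\E\Var[f\mid\sigma_{A^c}]\leq CR^C\sum_{k\in A}D_k(f)+\negl.
\]
\end{lemma}
\begin{proof}
Put $\vartheta=1/(4eN_R)$, where $N_R=(2R+1)^d$. If $\vartheta|A|<m_0$, then $|A|\leq CR^d$ and Proposition \ref{prop:conditions} suffices. Otherwise, apply \eqref{eq:subset} with $m=\lceil\vartheta|A|\rceil$. At the price of a factor $\vartheta^{-\kappa}\leq CR^C$, we may replace $A$ by its random subset $A'$.

Join two sites if their distance is at most $R$. There are at most $n(eN_R)^R$ connected sets of $R$ sites, and each lies in $A'$ with probability at most $(2\vartheta)^R$. Except with probability $n2^{-R}$, all components $A_1',A_2',\ldots$ of $A'$ therefore have fewer than $R$ sites.

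Fix such an $A'$. By Proposition \ref{prop:conditions}, Lemma \ref{lem:decouple} applies to each component and the union of the others. Summing the errors, the conditional law on $A'$ is within mean total variation distance $\negl$ of the product of its marginals on the components.

Apply the Efron-Stein inequality to this product law. Every variance that occurs is a least-squares error for a bounded function, so it changes by at most a constant times the total variation distance when we change the law. Hence
\[
\E\Var[f\mid\sigma_{\Lambda\setminus A'}]\leq\sum_\nu\E\Var[f\mid\sigma_{\Lambda\setminus A'_\nu}]+\negl.
\]
By Proposition \ref{prop:conditions}, the sum is at most $CR^\kappa\sum_{k\in A}D_k(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rbm}]
\emph{Step 1: partial conditioning is local.} Fix a set $I\subset\Lambda$ and a site $k\notin I$. Put $\bar f=\E[\sigma_k\mid\sigma_I]$ and $f_t=P_t^{I^c}\sigma_k$. Then $\E[f_t\mid\sigma_I]=\bar f$ and
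\[
\frac{d}{dt}\E(f_t-\bar f)^2=-2\sum_{l\notin I}D_l(f_t).
\]
Lemma \ref{lem:poincare} and Gronwall's inequality give $\E(f_T-\bar f)^2=\negl$ for some $T$ with $R\leq T\leq CR^C$. Lemma \ref{lem:speed} then provides a function $F$ of the spins in $B(k,R_*)$, with $R_*=CR^C$, such that $\E(F-\bar f)^2=\negl$.

Let $I'=I\cap B(k,R_*)$, and consider $l\notin I'$. If $l\notin B(k,R_*)$, then $D_l(F)=0$. Otherwise $l\notin I$, so $\nabla_l\bar f=0$ and
\[
D_l(F)=D_l(F-\bar f)\leq2K\E(F-\bar f)^2=\negl.
\]
Proposition \ref{prop:conditions} now gives $\E\Var[F\mid\sigma_{I'}]=\negl$. The same bound follows for $\bar f$, which means that
\begin{equation}\label{eq:marginal}
\E\big(\E[\sigma_k\mid\sigma_I]-\E[\sigma_k\mid\sigma_{I'}]\big)^2=\negl.
\end{equation}

\emph{Step 2: a Jastrow factor with the right norm.} As in \cite{yang}, we truncate the chain rule. Order the sites, let $I_k'$ consist of the predecessors of $k$ in $B(k,R_*)$, and define the probability distribution
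\[
q(\sigma)=\prod_k\rho(\sigma_k\mid\sigma_{I_k'}).
\]
All the factors are at least $c$. The chain rule for relative entropy and \eqref{eq:marginal} thus give
\[
\lVert\sqrt q-\psi\rVert^2\leq\E\log(\rho/q)=\negl.
\]
The function $\sqrt q$ is a Jastrow factor of range $R_*$.

In the translation-invariant case, replace $\sqrt q$ by the geometric mean of its $n$ translates. At each $\sigma$, this mean lies between the smallest and largest translate. Since $\psi$ is translation invariant, the squared error grows by at most a factor $n$. The logarithm of the new factor is the sum of all translates of one function on a cube of radius $R_*$.

\emph{Step 3: hidden units.} We use one hidden unit for each local pattern, as in \cite{leroux}. Up to an additive constant, each term of the Jastrow exponent has the form $\sum_za_z1[\sigma_B=z]$, where $B$ is a cube of radius $R_*$ and $a_z>0$. Set
\[
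x_z(\sigma)=M(z\cdot\sigma_B-|B|)+\tfrac12\log(e^{a_z}-1).
\]
Then
\[
\log(2\cosh x_z)+x_z=\log(1+e^{2x_z}),
\]
which tends to $a_z1[\sigma_B=z]$ as $M\to\infty$.

For fixed $M$, the sum of all the $x_z$ is an affine function with linear part $\sum_kc_k\sigma_k$. Up to a constant, $c_k\sigma_k$ is the limit of $\log\cosh(c_k\sigma_k+M')$ as $M'\to\infty$. Thus, after rescaling, an RBM with $\alpha\leq2^{(2R_*+1)^d}+1$ approximates the Jastrow factor to any uniform relative error. Units with zero weights can be added to bring the count to exactly $\alpha n$.

This construction respects translations. Taking $R$ to be a large multiple of $\log^{1/a}(n/\epsilon)$ and normalizing completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Fix $\theta'\in(\theta,1)$. Adding a multiple of the identity to $J$ changes $\frac12\sigma^TJ\sigma$ only by a constant, so we may assume that the spectrum of $J$ lies in $(0,\theta']$.

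By the Trotter formula, $\rho$ is a limit of marginals on the middle time slice of classical models with weights
\[
\prod_{k,t}\big(e^{\delta X}\big)_{s_{k,t},s_{k,t+1}}\prod_t\exp\Big(\frac\delta2s_t^TJs_t+\delta\mu\cdot s_t\Big).
\]
Here $X$ is the $2\times2$ flip matrix, the time boundaries are free, $\delta\to0$, and the total time tends to infinity. Pin the middle slice to $y$ outside $A$.

Write each factor $\exp(\frac\delta2s_t^TJs_t)$ as the mean of $e^{z_t\cdot s_t}$ over a centered Gaussian $z_t$ with covariance $\delta J$. Given $z$, the spins form independent ferromagnetic chains in external fields.

In a ferromagnetic Ising model with arbitrary fields, possibly infinite, the covariance of two spins is nonnegative by the FKG inequality. It is at most their zero-field correlation by \cite[Corollary 1.3]{ding}. Within a chain, that correlation is $e^{-2\delta|t-t'|}$. The conditional covariance matrix of $s$ therefore has norm at most $\coth\delta$.

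The negative log density of $z$ thus has Hessian at least $(\delta\theta')^{-1}-\coth\delta$, which is positive for small $\delta$. Also,
\[
|\nabla_z\E[f\mid z]|^2=|\Cov[f,s\mid z]|^2\leq\coth\delta\,\Var[f\mid z].
\]
The Brascamp-Lieb inequality \cite{brascamp} states that a Hessian lower bound $\lambda>0$ implies $\Var F\leq\lambda^{-1}\E|\nabla F|^2$. Together with the law of total variance, it gives
\[
\Var f\leq(1-\theta'\delta\coth\delta)^{-1}\E\Var[f\mid z].
\]

Let $f$ depend only on the middle slice $\sigma$. The spins in that slice are independent given $z$. By the Efron-Stein inequality, and because conditioning reduces the mean variance,
\[
\E\Var[f\mid z]\leq\sum_{k\in A}\E\Var[f\mid\sigma_{\Lambda\setminus\{k\}}].
\]
In the Trotter limit, the term for site $k$ becomes
\[
\frac12\E\Big[\frac{r_k^2}{1+r_k^2}(\nabla_kf)^2\Bigm|y\Big],
\]
which is at most the corresponding term in \eqref{eq:tau}. Letting $\theta'\downarrow\theta$ proves the claim.
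\end{proof}

\end{document}
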